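# With enough requotes, good sequential probability forecasting is possible against an undisclosed strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk and Shafer showed that a forecaster who randomizes can keep a sceptic from getting rich, provided the sceptic first discloses how he would bet against every possible forecast. For a finite set of $d$ outcomes, we replace this disclosure by something weaker. On round $n$ the forecaster may quote up to $k_n$ forecasts in succession, and after seeing the bet on a quote he must confirm it or withdraw it for good. The sceptic discloses no strategy and may know the outcome, but the outcome may not depend on which quote is confirmed. We prove that the forecaster can keep the sceptic's capital bounded, almost surely with respect to his own randomization, if and only if $\sum_n 1/k_n<\infty$. When the series diverges, the capital after $n$ rounds of optimal play is $d^{(1+o(1))(1/k_1+\dots+1/k_n)}$.

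## 1 Introduction

Vovk and Shafer (2005, 2007) proved that a forecaster can pass any test by betting, whatever outcomes reality produces. Their theorem grants the forecaster two things. He may conceal his forecast from reality by randomizing, and he is told in advance what the sceptic would bet against each forecast he might make. In this article we ask how much of the second concession is needed.

Section 2 recalls their framework and their theorem. In Section 3 we set up a game in which the sceptic announces no strategy. He simply answers the forecast in front of him, and he may answer the same forecast differently the next time he sees it. The forecaster has what currency dealers call a *last look*: having seen the bet, he may cancel it and quote again. He is allowed $k_n$ quotes on round $n$, and he cannot return to a cancelled one. The number $d$ of possible outcomes is finite, and reality does not know which quote will stand.

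Section 4 contains our main result: the forecaster has a winning strategy if and only if
$$\sum_{n=1}^\infty \frac1{k_n}<\infty .$$
When the series diverges, we find the exact growth rate of the sceptic's capital. In the long run, a round with $k$ quotes is worth a factor $d^{1/k}$ to him. We also show that the finitary form of Vovk and Shafer's theorem, a linear bound on the sceptic's capital, has a different threshold, $\sum_n k_n^{-1/2}<\infty$. A forecaster who has been told the sceptic's strategy can conduct the whole negotiation in his head, so these results contain Vovk and Shafer's Theorems 3 and 4. At the other extreme, $k_n=1$, the factor $d$ is the doubling of capital in their Theorem 2. Section 5 discusses variations and limitations.

Earlier results on passing tests assume that the test is known. This is true of the work on calibration that began with Foster and Vohra (1998), of the general theorems of Sandroni (2003) and Shmaya (2008), and of the extension to compact outcome spaces by Vovk (2007). Lehrer (2001) and Olszewski and Sandroni (2009, Proposition 4) allow the test to be hidden, but it must be drawn from a distribution the forecaster knows. Our sceptic is subject to no such condition.

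Two more recent lines of work come closer. First, the forecaster's problem on a single round is an expected variational inequality in the sense of Zhang et al. (2025). Farina and Perdomo (2026) solve it by running a no-regret algorithm against the test for $k$ steps and choosing one of the iterates at random, with error of order $k^{-1/2}$ for bounded bets. Our forecaster follows the same plan. Second, Bhatt et al. (2025) study a bookmaker who revises his odds after each of $k$ unit bets on a binary event, and they show that his optimal worst-case payout is $k+\sqrt k$. Tal and Sabag (2025) treat more outcomes. These results yield the sufficiency of $\sum_n k_n^{-1/2}<\infty$ with little further work, and we claim no novelty for that bound. Our contributions are the game, the improvement from $k^{-1/2}$ to $k^{-1}$ with the exact constant for unrestricted bets, and lower bounds that hold even though the forecaster sees each bet before deciding whether to honour it.

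Several of our tools are borrowed. That a market maker need lose only $\ln d$ to informed traders is familiar from Hanson (2003). Our potential function is of the negative-power type used by Audibert and Bubeck (2009). Our sceptic releases his knowledge gradually, like the insider of Kyle (1985), using the splitting technique of Aumann and Maschler (1995). The rate $k^{-1/2}$ in one of the lower bounds reflects the maximal variation of a bounded martingale (Mertens and Zamir 1977).

## 2 The game-theoretic framework

We use the framework of Shafer and Vovk (2001), writing bets multiplicatively. Throughout, $\Omega$ is a set of $d$ outcomes, $2\le d<\infty$, and $\mathcal P(\Omega)$ is the set of probability distributions on $\Omega$. The distribution concentrated on $x$ is $\delta_x$.

A *bet against* $p\in\mathcal P(\Omega)$ is a function $e:\Omega\to[0,\infty)$ such that
$$\sum_x p(x)e(x)\le1 .$$
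If $x$ happens, Sceptic's capital is multiplied by $e(x)$. In the binary case, a Sceptic with capital $\mathcal K>0$ who buys $M$ tickets at price $p$ makes the bet $e(x)=1+M(x-p)/\mathcal K$, and $e\ge0$ says that he does not risk going into debt. It makes no difference that we allow unfavourable bets, since adding a constant makes them fair.

**Forecasting Game I**
**Players:** Forecaster, Sceptic, Reality
**Protocol:**

> $\mathcal K_0:=1$.
> FOR $n=1,2,\dots$:
>   Forecaster announces $p_n\in\mathcal P(\Omega)$.
>   Sceptic announces a bet $e_n$ against $p_n$.
>   Reality announces $x_n\in\Omega$.
>   $\mathcal K_n:=\mathcal K_{n-1}e_n(x_n)$.

Forecaster is helpless here. Some outcome has probability at most $1/d$; Sceptic can bet on it, Reality can choose it, and the capital is then multiplied by $d$. Vovk and Shafer's remedy is to have Sceptic move first and to let Forecaster randomize. The randomization is entrusted to a fourth player, against whom Forecaster may bet.

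**Forecasting Game II**
**Players:** Sceptic, Forecaster, Reality, Random Number Generator
**Protocol:**

> $\mathcal K_0:=1$, $\mathcal F_0:=1$.
> FOR $n=1,2,\dots$:
>   Sceptic announces, for every $p\in\mathcal P(\Omega)$, a bet $E_n^p$ against $p$.
>   Forecaster announces a finitely supported distribution $P_n$ on $\mathcal P(\Omega)$.
>   Reality announces $x_n\in\Omega$.
>   Forecaster announces a real function $f_n$ with $\int f_n\,dP_n\le0$.
>   Random Number Generator announces $p_n$ in the support of $P_n$.
>   $\mathcal K_n:=\mathcal K_{n-1}E_n^{p_n}(x_n)$.
>   $\mathcal F_n:=\mathcal F_{n-1}+f_n(p_n)$.

**Restriction on Forecaster:** He may not risk $\mathcal F_n<0$.
**Winner:** Forecaster wins if $\mathcal K_n$ is bounded or $\mathcal F_n\to\infty$.

Forecaster has a winning strategy in this game, and for every $\epsilon>0$ he can guarantee $\mathcal K_n\le(1+\epsilon)\mathcal F_n$ for all $n$. These are Theorems 3 and 4 of Vovk and Shafer (2007) for $d=2$; see Vovk (2007) for general $d$.

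We will use two standard facts, which apply equally to the game of Section 3.3.

1. If Forecaster can make $\mathcal F_n$ unbounded on some set of plays, he can make it tend to infinity there. He divides his capital into accounts of size $2^{-m}$, $m=1,2,\dots$, plays the original strategy on each in proportion, and freezes account $m$ when it has grown by a factor $2^m$. On the plays in question, every account is eventually frozen with a balance of at least 1.

2. A nonnegative supermartingale starting at 1 reaches a level $C$ with probability at most $1/C$, and so is bounded almost surely (Ville 1939). We call Random Number Generator *honest* if he draws his moves with the probabilities Forecaster announces. In this case $\mathcal F_n$ is such a supermartingale, and so a winning strategy keeps $\mathcal K_n$ bounded almost surely.

## 3 The challenge to Forecaster

We now take Sceptic's announcement out of Game II and put a negotiation in its place. Subsection 3.1 shows what Forecaster can achieve in one negotiation, and Subsection 3.2 shows what his opponents can achieve. The full game is in Subsection 3.3.

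For $\alpha\in(0,1)$, set
$$c_\alpha:=\frac{d^{\alpha/(1-\alpha)}-1}{1-\alpha},\qquad b_\alpha:=\frac{1-\alpha}{1+\alpha}\left(1-d^{-\alpha}\right).$$
These positive constants will appear in the upper and lower bounds, respectively. They agree to first order:
$$c_\alpha=\alpha\ln d+O(\alpha^2),\qquad b_\alpha=\alpha\ln d+O(\alpha^2)\qquad(0<\alpha\le1/2).\tag{1}$$

### 3.1 Allowing Forecaster to requote

**Negotiation Subgame**
**Parameter:** a positive integer $k$
**Players:** Forecaster, Sceptic, Reality
**Protocol:**

> FOR $j=1,\dots,k$:
>   Forecaster announces a quote $p_j\in\mathcal P(\Omega)$.
>   Sceptic announces a bet $e_j$ against $p_j$.
>   Forecaster announces a weight $w_j\ge0$.
> Reality announces $x\in\Omega$.

**Restriction on Forecaster:** $w_1+\dots+w_k=1$.

The weight $w_j$ is the probability that the $j$th quote is the one that stands. Let
$$W_j:=1-w_1-\dots-w_{j-1}$$
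be the weight not yet used. Forecaster can realize the weights without looking ahead: if he reaches the $j$th quote, he confirms it with probability $w_j/W_j$. The later steps record what would be said if he withdrew it. Section 5.1 spells out this interpretation.

Here is why we should expect a factor $d^{1/k}$. Suppose the bets are positive and fair, so that $e_j=q_j/p_j$ for some distribution $q_j$. If Forecaster opens with the uniform distribution and always requotes $p_{j+1}:=q_j$, the product $e_1(x)\cdots e_k(x)$ telescopes and is at most $d$. So the average of $\ln e_j(x)$ is at most $(\ln d)/k$. This is not enough for our purposes, because the individual terms can be huge and of either sign. We need to control a positive moment.

**Proposition 1** *For each $\alpha\in(0,1)$, Forecaster has a strategy with $w_j=1/k$ that guarantees*
$$\sum_{j=1}^k w_je_j(x)^\alpha\le1+\frac{c_\alpha}k .$$

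**Proof** Write $\beta:=1-\alpha$ and $\rho:=\beta/\alpha$, so that $\rho+1=1/\alpha$. We first show that
$$\bigl(R-\beta(t-1)\bigr)^{-\rho}\le R^{-\rho}+\beta^2R^{-1/\alpha}\bigl(t^{1/\alpha}-1\bigr)\qquad(R\ge1,\ 0\le t\le R).\tag{2}$$
The base on the left is at least $\alpha R+\beta>0$, and the two sides are equal at $t=1$. The derivative in $t$ of the right side, divided by the positive derivative of the left side, is
$$\left[t^\beta\left(1-\frac{\beta(t-1)}R\right)\right]^{1/\alpha}.$$
For $t\le1$, the expression in square brackets is at most $(1-\beta(1-t))(1+\beta(1-t))\le1$. For $1\le t\le R$, it is at least $t^\beta(\alpha+\beta/t)$, which is at least 1 by the inequality of the weighted arithmetic and geometric means. So the right side minus the left side is smallest at $t=1$. This proves (2).

Forecaster keeps a reserve for each outcome $y$, defined by
$$R_0(y):=d^{1/\rho},\qquad R_j(y):=R_{j-1}(y)-\beta\bigl(e_j(y)^\alpha-1\bigr),$$
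and he quotes
$$p_j(y):=\frac{R_{j-1}(y)^{-1/\alpha}}{Z_j},\qquad Z_j:=\sum_zR_{j-1}(z)^{-1/\alpha}.$$
We show by induction that the reserves are positive and satisfy
$$\sum_yR_j(y)^{-\rho}\le1 .\tag{3}$$
For $j=0$ there is equality. Suppose the claim holds for $j-1$. Then every $R_{j-1}(y)$ is at least 1, and hence $Z_j\le1$. Since $p_j(y)e_j(y)\le1$, we have
$$e_j(y)^\alpha\le Z_j^\alpha R_{j-1}(y)\le R_{j-1}(y).$$
So $R_j(y)>0$, and (2) applies with $R=R_{j-1}(y)$ and $t=e_j(y)^\alpha$. Summing over $y$ gives
$$\sum_yR_j(y)^{-\rho}\le\sum_yR_{j-1}(y)^{-\rho}+\beta^2Z_j\sum_yp_j(y)\bigl(e_j(y)-1\bigr)\le1 .$$
This completes the induction. By (3), $R_k(x)\ge1$, and therefore
$$\sum_{j=1}^k\bigl(e_j(x)^\alpha-1\bigr)=\frac{R_0(x)-R_k(x)}\beta\le c_\alpha .$$
Dividing by $k$ gives the result. ∎

For $\alpha=1$ the rate is slower. With equal weights, this case is the bookmaking problem of Bhatt et al. (2025) and Tal and Sabag (2025), who find the best constants. A crude constant is enough for us, and we include a short proof using exponential weights mixed with the uniform distribution, as in Auer et al. (2002).

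**Proposition 2** *Forecaster has a strategy with $w_j=1/k$ that guarantees*
$$\sum_{j=1}^kw_je_j(x)\le1+\frac{1+2d\ln d}{\sqrt k}.$$

**Proof** Set $\eta:=1/(2d\sqrt k)$. Let $\pi_j\in\mathcal P(\Omega)$ be proportional to $\exp\bigl(\eta\sum_{i<j}e_i(\cdot)\bigr)$, and quote $p_j(y):=(1-d\eta)\pi_j(y)+\eta$.

The bets against $p_j$ form a simplex, whose vertices are 0 and the functions $\delta_y/p_j(y)$. The convex function $e\mapsto\sum_z\pi_j(z)\exp(\eta e(z))$ attains its maximum at a vertex. Using $\exp(u)-1\le u/(1-u)$ for $0\le u<1$, we bound its value at $\delta_y/p_j(y)$ by
$$1+\pi_j(y)\frac{\eta}{p_j(y)-\eta}=1+\frac\eta{1-d\eta}.$$
So $\sum_y\exp\bigl(\eta\sum_{i\le j}e_i(y)\bigr)$, which starts at $d$, grows by at most this factor at each step. It follows that
$$\frac1k\sum_{j=1}^ke_j(x)\le\frac{\ln d}{\eta k}+\frac1{1-d\eta}\le\frac{2d\ln d}{\sqrt k}+1+\frac1{\sqrt k}.\qquad∎$$

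### 3.2 Sceptic's strength as an insider

The two strategies just described never use the last look, since their weights are fixed beforehand. We now show that using it cannot help much.

The strategies we give for Forecaster's opponents are randomized, with finitely many alternatives at each step. Once a strategy for Forecaster is fixed, the possible plays form a finitely branching tree. Probabilities and expectations refer to this tree, and so we need not assume that Forecaster's strategy is measurable.

**Proposition 3** *For each $\alpha\in(0,1)$, Sceptic and Reality have a joint randomized strategy such that, for every strategy of Forecaster, $x$ is uniformly distributed, every $e_j(x)$ is positive with probability one, and*
$$\mathbb E\sum_{j=1}^kw_je_j(x)^{-\alpha}\le1-\frac{b_\alpha}k .$$

**Proof** Sceptic and Reality will generate a martingale $\theta_0,\dots,\theta_k$ in $\mathcal P(\Omega)$, representing what their moves have revealed about $x$. They release information at a pace that makes waiting no more attractive to Forecaster than stopping.

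For $\theta,p\in\mathcal P(\Omega)$, set
$$G(\theta):=1-\sum_y\theta(y)^{1+\alpha},$$
$$D(\theta,p):=\sum_y\Bigl(\theta(y)^{1+\alpha}-(1+\alpha)\theta(y)p(y)^\alpha+\alpha p(y)^{1+\alpha}\Bigr).$$
The function $G$ is nonnegative, vanishes only at the points $\delta_y$, and is largest at the uniform distribution. The function $D$ is nonnegative because $u^{1+\alpha}$ is convex. Their sum $T_p(\theta):=G(\theta)+D(\theta,p)$ is affine in $\theta$.

*The bet.* Let $\kappa:=(1-\alpha)/(1+\alpha)$. Given $\theta$ and $p$, define a bet against $p$ by
$$e(y):=\begin{cases}\theta(y)/p(y)&\text{if }p(y)>0,\\(\alpha\kappa)^{-1/\alpha}&\text{if }p(y)=0.\end{cases}\tag{4}$$
We claim that
$$1-\sum_y\theta(y)e(y)^{-\alpha}\ge\kappa D(\theta,p),\tag{5}$$
where terms with $\theta(y)=0$ are omitted from the sum. Write the 1 as $\sum_y((1-\alpha)\theta(y)+\alpha p(y))$ and compare the two sides term by term, with $u:=\theta(y)$ and $v:=p(y)$.

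If $v=0$, the term on the left is $(1-\alpha-\alpha\kappa)u=\kappa u$, and the term on the right is $\kappa u^{1+\alpha}$. If $u=0$, the terms are $\alpha v$ and $\kappa\alpha v^{1+\alpha}$. In both cases the left one is at least as large. If $u,v>0$, their difference is
$$\phi(v):=(1-\alpha)u+\alpha v-u^{1-\alpha}v^\alpha-\kappa\bigl(u^{1+\alpha}-(1+\alpha)uv^\alpha+\alpha v^{1+\alpha}\bigr).$$
We have $\phi(u)=0$ and, with $t:=u/v$,
$$\phi'(v)=\alpha\Bigl(1-t^{1-\alpha}-(1-\alpha)v^\alpha(1-t)\Bigr).$$
For $t\le1$, concavity gives $1-t^{1-\alpha}\ge(1-\alpha)(1-t)$; since $v\le1$, we get $\phi'(v)\ge0$. For $t\ge1$, concavity gives $t^{1-\alpha}-1\ge(1-\alpha)t^{-\alpha}(t-1)$; since $t^{-\alpha}\ge v^\alpha$, we get $\phi'(v)\le0$. So $\phi\ge0$, and (5) is proved.

*The martingale.* Let $\theta_0$ be uniform. Suppose Forecaster has just quoted $p_j$. Let $r:=k-j+1$ and
$$h(\theta):=G(\theta)-\left(1-\frac1r\right)T_{p_j}(\theta).$$

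- If $h(\theta_{j-1})\le0$, set $\theta_j:=\theta_{j-1}$.
- Suppose $h(\theta_{j-1})>0$. Since $h$ is continuous and $h(\delta_y)\le0$, there is for each $y$ a least $t_y\in(0,1]$ such that $h$ vanishes at $\theta^y:=\theta_{j-1}+t_y(\delta_y-\theta_{j-1})$. Set $\theta_j:=\theta^y$ with probability proportional to $\theta_{j-1}(y)/t_y$.

Sceptic then makes the bet (4) with $\theta=\theta_j$ and $p=p_j$.

Because $\sum_y\theta_{j-1}(y)(\delta_y-\theta_{j-1})=0$, the sequence $\theta_j$ is a martingale. At the last step $r=1$ and $h=G$, so $\theta_k=\delta_x$ for some $x$. Reality announces this $x$. Thus $\theta_j$ is the conditional distribution of $x$ given $\theta_1,\dots,\theta_j$. In particular, $x$ is uniform, and $\theta_j(x)$ and $e_j(x)$ are positive with probability one.

*Forecaster's choice of when to stop.* Set $V_0:=G(\theta_0)/k$ and
$$V_j:=\min\left\{D(\theta_j,p_j),\ \frac{G(\theta_j)}{k-j}\right\},\qquad j=1,\dots,k,$$
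omitting the second entry when $j=k$. In the first of the two cases above,
$$D(\theta_j,p_j)\ge T_{p_j}(\theta_j)/r\ge G(\theta_j)/r,$$
and so $V_j\ge G(\theta_{j-1})/r$. In the second case $h(\theta_j)=0$, so each entry of the minimum equals $T_{p_j}(\theta_j)/r$. The conditional expectation of $V_j$ is then $T_{p_j}(\theta_{j-1})/r\ge G(\theta_{j-1})/r$. Since $V_{j-1}\le G(\theta_{j-1})/r$, the sequence $V_j$ is a submartingale.

Summation by parts gives, for $m\le k$,
$$\sum_{j=1}^mw_jV_j+W_{m+1}V_m=V_0+\sum_{j=1}^mW_j(V_j-V_{j-1}).\tag{6}$$
Each $W_j$ is nonnegative and is determined before $\theta_j$ is drawn, so the right side has expectation at least $V_0$. Taking $m=k$, where $W_{k+1}=0$, we obtain
$$\mathbb E\sum_jw_jD(\theta_j,p_j)\ge V_0=\frac{1-d^{-\alpha}}k .$$
Finally, $w_j$ and $e_j$ are determined by $\theta_1,\dots,\theta_j$. Conditioning on these and using (5),
$$\mathbb E\sum_jw_j\bigl(1-e_j(x)^{-\alpha}\bigr)\ge\kappa\,\mathbb E\sum_jw_jD(\theta_j,p_j)\ge\frac{b_\alpha}k .\qquad∎$$

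A simpler strategy shows that the rate in Proposition 2 cannot be improved either.

**Proposition 4** *Sceptic and Reality have a joint randomized strategy such that, for every strategy of Forecaster,*
$$\mathbb E\sum_{j=1}^kw_je_j(x)\ge1+\frac3{32\sqrt k}.$$

**Proof** Fix distinct $a,a'\in\Omega$, and write $v_j:=p_j(a)$ and $\Delta:=1/(8\sqrt k)$. Define a martingale in $[0,1]$, starting from $u_0:=1/2$, as follows. If $u_{j-1}\in[1/4,3/4]$ and $|u_{j-1}-v_j|<\Delta$, let $u_j$ be one of the two points $v_j\pm\Delta$, with probabilities that make its mean $u_{j-1}$. Both points are in $[0,1]$ because $\Delta\le1/8$. Otherwise let $u_j:=u_{j-1}$. Sceptic bets
$$e_j(y):=1+\operatorname{sign}(u_j-v_j)\bigl(\delta_a(y)-v_j\bigr).$$
At the end, Reality chooses $a$ with probability $u_k$ and $a'$ otherwise. The conditional expectation of $e_j(x)$ given $u_1,\dots,u_j$ is then $1+|u_j-v_j|$.

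Each step has conditional variance at most $\Delta^2$. By Chebyshev's inequality, $u_k\notin[1/4,3/4]$ with probability at most $16k\Delta^2=1/4$. The martingale stops if it leaves this interval. So with probability at least $3/4$ it never leaves, and then $|u_j-v_j|\ge\Delta$ for all $j$. Hence $\mathbb E\sum_jw_j|u_j-v_j|\ge3\Delta/4$. ∎

### 3.3 The game with requotes

The full game has one negotiation on each round.

**Forecasting Game with Requotes**
**Parameters:** positive integers $k_1,k_2,\dots$
**Players:** Forecaster, Sceptic, Reality, Random Number Generator
**Protocol:**

> $\mathcal K_0:=1$, $\mathcal F_0:=1$.
> FOR $n=1,2,\dots$:
>   FOR $j=1,\dots,k_n$:
>     Forecaster announces $p_{n,j}\in\mathcal P(\Omega)$.
>     Sceptic announces a bet $e_{n,j}$ against $p_{n,j}$.
>     Forecaster announces $w_{n,j}\ge0$.
>   Reality announces $x_n\in\Omega$.
>   Forecaster announces $f_n:\{1,\dots,k_n\}\to\mathbb R$ with $\sum_jw_{n,j}f_n(j)\le0$.
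>   Random Number Generator announces $J_n$ with $w_{n,J_n}>0$.
>   $\mathcal K_n:=\mathcal K_{n-1}e_{n,J_n}(x_n)$.
>   $\mathcal F_n:=\mathcal F_{n-1}+f_n(J_n)$.

**Restrictions on Forecaster:** His weights on each round must add to 1, and he may not risk $\mathcal F_n<0$.
**Winner:** Forecaster wins if $\mathcal K_n$ is bounded or $\mathcal F_n\to\infty$.

The forecast of record for round $n$ is $p_{n,J_n}$. As in Game II, every move is public, and Sceptic and Reality may collaborate. But Sceptic's replies need not come from any function of the quote, and nothing he says restricts what he will say next. We write
$$A_n:=\sum_{i=1}^n\frac1{k_i}.$$

## 4 Good probability forecasts without disclosure

**Theorem 1** *Forecaster has a winning strategy in the Forecasting Game with Requotes if and only if $\sum_n1/k_n<\infty$.*

**Proof** Fix $\alpha\in(0,1)$. Let Forecaster negotiate on each round as in Proposition 1 and then announce
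$$f_n(j):=\mathcal F_{n-1}\bigl(g_n(j)-1\bigr),\qquad\text{where}\quad g_n(j):=\frac{e_{n,j}(x_n)^\alpha}{1+c_\alpha/k_n}.\tag{7}$$
Proposition 1 gives $\sum_jw_{n,j}f_n(j)\le0$, and $\mathcal F_n=\mathcal F_{n-1}g_n(J_n)$ is never negative. So these moves are legal. Multiplying over rounds,
$$\mathcal K_n^\alpha=\mathcal F_n\prod_{i=1}^n\left(1+\frac{c_\alpha}{k_i}\right)\le\exp(c_\alpha A_n)\,\mathcal F_n .$$
If $A_n$ is bounded, then $\mathcal F_n$ is unbounded whenever $\mathcal K_n$ is. Fact 1 of Section 2 turns this into a winning strategy.

For the converse, fix any strategy for Forecaster. Let Sceptic and Reality use Proposition 3 afresh on each round, and let Random Number Generator be honest. Given the earlier rounds, the conditional expectation of $e_{n,J_n}(x_n)^{-\alpha}$ is at most
$$1-b_\alpha/k_n\le\exp(-b_\alpha/k_n).$$
So both $\mathcal F_n$ and $\mathcal K_n^{-\alpha}\exp(b_\alpha A_n)$ are nonnegative supermartingales, and both are bounded almost surely. If $A_n\to\infty$, then almost surely $\mathcal K_n\to\infty$ while $\mathcal F_n$ stays bounded. Forecaster loses these plays. ∎

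Thus $\lceil n\ln^2(n+1)\rceil$ quotes on round $n$ are enough, and $\lceil n\ln(n+1)\rceil$ are not. The proof also gives bounds that hold at each finite time, whether or not the series converges.

**Theorem 2** *Let $\alpha\in(0,1)$.*

- *Forecaster has a strategy, using equal weights, that guarantees $\mathcal K_n^\alpha\le\exp(c_\alpha A_n)\mathcal F_n$ for every $n$.*
- *His opponents have a randomized strategy, with Random Number Generator honest, under which $\mathbb E\,\mathcal K_n^{-\alpha}\le\exp(-b_\alpha A_n)$ for every $n$ and every strategy of Forecaster.*

For example, take $d=2$, $\alpha=1/2$, and $k$ quotes on each round, so that $c_\alpha=2$ and $b_\alpha>0.09$. With an honest Random Number Generator, Forecaster can ensure
$$\mathbb P\Bigl(\max_{n\le N}\mathcal K_n\ge C\Bigr)\le C^{-1/2}\exp(2N/k),$$
whereas his opponents can ensure
$$\mathbb P(\mathcal K_N\le C)\le C^{1/2}\exp(-0.09N/k).$$
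So the number of quotes per round needed to survive $N$ rounds is of order $N$.

Letting $\alpha$ decrease slowly closes the gap between $b_\alpha$ and $c_\alpha$.

**Theorem 3** *Suppose $\sum_n1/k_n=\infty$.*

- *Forecaster has a strategy, using equal weights, that guarantees that either $\mathcal F_n\to\infty$ or*
$$\ln\mathcal K_n\le A_n\ln d+O\bigl(\sqrt{A_n\ln\ln A_n}\bigr).$$
- *His opponents have a randomized strategy, with Random Number Generator honest, such that for every strategy of Forecaster, almost surely, $\mathcal F_n$ is bounded and*
$$\ln\mathcal K_n\ge A_n\ln d-O\bigl(\sqrt{A_n\ln\ln A_n}\bigr).$$

*The constants in the $O$ terms may depend on the play.*

**Proof** Divide the rounds into the blocks
$$B_1:=\{n:A_n\le2\},\qquad B_m:=\{n:2^{m-1}<A_n\le2^m\}\quad(m\ge2),$$
and set $\alpha_m:=\frac12\sqrt{2^{-m}\ln(m+1)}\le\frac12$. Write
$$a_{m,n}:=\sum_{i\in B_m,\,i\le n}\frac1{k_i},\qquad\ell_{m,n}:=\sum_{i\in B_m,\,i\le n}\ln e_{i,J_i}(x_i).$$
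Then $a_{m,n}\le2^m$, $\sum_ma_{m,n}=A_n$, and $\sum_m\ell_{m,n}=\ln\mathcal K_n$.

Forecaster divides his capital into accounts of size $1/(m(m+1))$, $m=1,2,\dots$. During $B_m$ he negotiates as in Proposition 1 with $\alpha=\alpha_m$, and he makes the bets (7) using account $m$ alone. Consider a play on which his total capital is bounded, say by $C$. Account $m$ never exceeds $C$, so
$$\alpha_m\ell_{m,n}\le c_{\alpha_m}a_{m,n}+\ln\bigl(Cm(m+1)\bigr).$$
By (1) and the choice of $\alpha_m$, this gives
$$\ell_{m,n}\le a_{m,n}\ln d+O\Bigl(\sqrt{2^m\ln(m+1)}\Bigr)$$
uniformly in $m$ and $n$. For $n\in B_M$ we sum over $m\le M$. The errors add up to $O\bigl(\sqrt{2^M\ln(M+1)}\bigr)$, which is $O\bigl(\sqrt{A_n\ln\ln A_n}\bigr)$ because $2^M<2A_n$ for $M\ge2$. Fact 1 of Section 2 completes the proof of the first statement.

For the second, Sceptic and Reality use Proposition 3 with $\alpha=\alpha_m$ during $B_m$. As in the proof of Theorem 1, $\mathcal F_n$ is bounded almost surely, and
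$$\sum_{m=1}^\infty\frac{\exp\bigl(b_{\alpha_m}a_{m,n}-\alpha_m\ell_{m,n}\bigr)}{m(m+1)}$$
is a nonnegative supermartingale in $n$. Almost surely it is bounded by some $C$, and then
$$\alpha_m\ell_{m,n}\ge b_{\alpha_m}a_{m,n}-\ln\bigl(Cm(m+1)\bigr).$$
We conclude by using (1) and summing as before. ∎

With $k$ quotes on every round, then, Sceptic's optimal long-run growth factor is exactly $d^{1/k}$ per round. With $n$ quotes on round $n$, his capital is $n^{\ln d+o(1)}$.

Vovk and Shafer's inequality $\mathcal K_n\le(1+\epsilon)\mathcal F_n$ is stronger than the mere winning of the game, because it bounds Sceptic's expected capital. It requires more quotes.

**Theorem 4** *Forecaster can guarantee $\mathcal K_n\le C\mathcal F_n$ for all $n$, with some finite constant $C$, if and only if $\sum_nk_n^{-1/2}<\infty$. In this case he can take*
$$C=\prod_{n=1}^\infty\left(1+\frac{1+2d\ln d}{\sqrt{k_n}}\right).$$

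**Proof** For sufficiency, Forecaster negotiates as in Proposition 2 and bets as in (7), with
$$g_n(j):=\frac{e_{n,j}(x_n)}{1+(1+2d\ln d)/\sqrt{k_n}}.$$
For necessity, let Sceptic and Reality use Proposition 4 on each round, and let Random Number Generator be honest. Then $\mathbb E\,\mathcal F_n\le1$, whereas
$$\mathbb E\,\mathcal K_n\ge\prod_{i=1}^n\left(1+\frac3{32\sqrt{k_i}}\right).$$
This product tends to infinity if the series diverges. ∎

We can now recover the results quoted in Section 2. In Game II, Forecaster chooses $k_n$ growing so fast that $C\le1+\epsilon$ in Theorem 4. He negotiates privately, reading off the replies $e_{n,j}:=E_n^{p_{n,j}}$ from Sceptic's announcement, and he takes $P_n$ to be the distribution of a uniformly chosen quote. His bet $f_n(j)$ depends on $j$ only through $p_{n,j}$, so it is a legal move in Game II. This yields $\mathcal K_n\le(1+\epsilon)\mathcal F_n$ and, by Fact 1, a winning strategy.

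## 5 Discussion

Theorem 1 says that Forecaster need not be told the test, so long as he may requote often enough. We close by looking at two other ways of organizing the requotes and at what the result does and does not give.

### 5.1 Variations on the game

**Stopping at the first confirmed quote**

Our protocol runs each negotiation to its end and selects a quote afterwards. In a live negotiation, Reality would fix $x_n$ first, perhaps telling Sceptic. Forecaster would toss a private coin after each bet to decide whether to confirm it, and the round would end at the first confirmation. Every bet Sceptic offers would then be one he might be held to. Our bounds on $\mathcal K_n$ for an honest Random Number Generator hold in this version too.

For the upper bounds, Forecaster confirms the $j$th quote with probability $1/(k_n-j+1)$. Fix live strategies for Sceptic and Reality, conditioning on their private randomness if they use any. These define strategies in our protocol: Sceptic answers each quote as he would if all the earlier ones on that round had been withdrawn, and both players afterwards ignore the steps beyond $J_n$. Forecaster's quotes depend only on $n$ and on the earlier bets of the current round. So the process $\mathcal K_n$ has the same distribution in the two versions.

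For the lower bounds, a live Forecaster whose confirmation probabilities are $s_1,\dots,s_k$, with $s_k=1$, is using the weights $w_j=s_j\prod_{i<j}(1-s_i)$. The strategy of Proposition 3 can be played with the outcome drawn first. Reality draws $x$ from $\theta_0$. Where the original strategy moves from $\theta$ to $\theta'$ with probability $\lambda$, Sceptic makes this move with probability $\lambda\theta'(x)/\theta(x)$. These ratios telescope, so the joint distribution is unchanged. The same device applies to Proposition 4. In particular, the lower bounds in Theorems 1–3 hold when the outcomes are independent, uniformly distributed, drawn before play begins, and known to Sceptic.

**Limiting the number of quotes only on average**

Forecaster might hope to save quotes by usually stopping early. Suppose he may choose any finite length for the negotiation at the start of round $n$, subject only to
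$$\sum_jj\,w_{n,j}\le k_n .$$
This bounds the mean number of quotes he makes in the live version.

**Theorem 5** *In this variation, too, Forecaster has a winning strategy if and only if $\sum_n1/k_n<\infty$.*

**Proof** The strategy of Theorem 1 meets the new restriction, so only necessity needs proof. Fix a round and write $k:=k_n$. By appending quotes of weight zero, we may assume that the negotiation has at least $8k$ steps. Sceptic and Reality follow Proposition 3 with $8k$ in place of $k$. After step $8k$ they keep $\theta_j$ fixed and continue to use (4).

The restriction implies $W_{4k+1}\le1/4$. Since $G$ is largest at $\theta_0$, we also have $V_{4k}\le G(\theta_0)/(4k)$. Taking expectations in (6) with $m=4k$, and using $D\ge0$ for the later steps,
$$\mathbb E\sum_jw_jD(\theta_j,p_j)\ge\frac{G(\theta_0)}{8k}-\frac14\cdot\frac{G(\theta_0)}{4k}=\frac{G(\theta_0)}{16k}.$$
So the inequality of Proposition 3 holds with $b_\alpha/16$ in place of $b_\alpha$, and the proof of Theorem 1 applies. ∎

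### 5.2 What does disclosure buy?

Disclosure is not needed for Forecaster to win, but it does let him randomize very little. In the binary case of Game II, he can confine $P_n$ to two points arbitrarily close together (Vovk and Shafer 2007, Theorem 5). Our strategies have no such property: the quotes on a single round may spread widely. We have also treated only finite outcome spaces, and we have determined the bounds behind Theorem 4 only up to constant factors.

### 5.3 The meaning of passing a test

Because Game II hands Forecaster the test, one might suspect that his success there depends on a tester who is careless with secrets. Our results show that secrecy does not protect a tester who lets forecasts be revised often enough after he has reacted to them, even if he knows the outcomes. To profit from what he knows he must bet on it, and each bet moves the next quote. He has $\ln d$ units of information to spend on each round. He can spend them evenly over $k$ quotes, but he is paid for only one.
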